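# A Computational Barrier for Sample-Based Wasserstein Gradient Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2025) asked for a divergence whose Wasserstein gradient flow converges globally and can be implemented tractably from samples. Assuming that one-way functions exist, we prove that no smooth divergence achieves both at a cost polynomial in the dimension. For every smooth loss that can be estimated in polynomial time, and every polynomial horizon, there are a target and a ball of initial laws from which the exact population flow stays away from the target. It does so in total variation and even in the Gaussian Maximum Mean Discrepancy (MMD). The target satisfies the Hessian upper bound of a Gaussian, and its log-Sobolev constant exceeds the Gaussian one by an arbitrarily small power of the dimension. Noisy particle descent fails on the same targets from a Gaussian initialization, with no smoothness assumption on the loss. The obstruction is purely computational. We construct a smooth divergence with dimension-free plug-in rates whose flow approaches every target in MMD in polynomial time, and which is tractable if P = NP.

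## 1. Introduction

One way to generate samples from a distribution $\pi$ known only through data is to choose a divergence $D$ and move a simple initial law along the Wasserstein gradient flow of $D(\cdot\|\pi)$. The choice of $D$ involves a familiar tension. The Kullback–Leibler (KL) and $\chi^2$ flows converge exponentially fast under functional inequalities, but their velocities are hard to estimate. The MMD is easy to estimate, but its flow can stall (Arbel et al., 2019).

Chen et al. (2025) asked whether one divergence can have both virtues. Their candidate, the (de)-regularized MMD (DrMMD), interpolates between the MMD and the $\chi^2$-divergence. For targets with a Poincaré inequality, they proved exponential convergence up to a small barrier, assuming regularity bounds along the whole trajectory. The guarantees for other candidates also rest on trajectory assumptions (Glaser et al., 2021; Tian et al., 2026; Kang et al., 2026).

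Kernel divergences are attractive because their cost does not explode with the dimension $d$. We therefore study the question in the following form.

*Is there a smooth divergence that can be estimated from samples in time polynomial in $d$, and whose gradient flow approaches every well-conditioned target in time polynomial in $d$?*

We show that the answer is no, under the standard assumption that one-way functions exist.

1. **Every smooth tractable loss has traps** (Theorem 4.1). Started near a trap, the exact population flow stays at total variation distance at least $1/2$ from the target for a prescribed polynomial time. It also stays at an inverse-polynomial distance in Gaussian MMD. The loss may depend on the target in any estimable way.
2. **Noise and adaptivity do not help** (Theorem 5.1). Every estimable population update rule with injected noise fails from the Gaussian initialization, although that initialization is a warm start.
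3. **The obstruction is computational** (Theorem 6.1). An explicit smooth divergence has dimension-free sample complexity and a polynomial convergence guarantee for all targets. It is tractable if P = NP, so some hardness assumption is unavoidable.

Section 2 gives the background, and Section 3 defines the losses and targets. Sections 4–6 state the three results. Section 7 reviews related work, Section 8 discusses what remains open, and Section 9 contains the proofs.

## 2. Background

### 2.1 Notations

The space $\mathcal X$ is either $\mathbb R^d$ or the flat torus $\mathbb T^d$, a product of $d$ unit circles. Unless stated otherwise, results hold on both. Functions on $\mathbb T^d$ are viewed as periodic functions. Random variables take values in $\mathbb R^d$, and their laws are projected to $\mathcal X$.

We write $\mathrm M_2(\mu)$ for the mean squared distance to the origin, so $\mathrm M_2\le 9.9d$ on $\mathbb T^d$. All laws have finite $\mathrm M_2$. We set $\mathcal E(\mu)=\int\mu\log\mu$. Comparison with the density proportional to $e^{-|x|^2/2}$ gives

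$$-\mathcal E(\mu)\le \tfrac12\mathrm M_2(\mu)+d. \tag{1}$$

The empirical measure of $\mathbf x=(x_1,\dots,x_N)$ is $\mu_{\mathbf x}$. The Wasserstein distances are $W_2$ and $W_\infty$, and $\mathrm{TV}$ takes values in $[0,1]$. The letter $G$ denotes a standard Gaussian vector, and $\gamma=\mathcal N(0,\mathrm I/d)$.

### 2.2 Maximum mean discrepancy

Let $\iota(x)=x$ on $\mathbb R^d$, and let $\iota(x)=(\sin x_i,1-\cos x_i)_{i\le d}$ on $\mathbb T^d$. We use the Gaussian kernel

$$k(x,y)=\exp\big(-|\iota(x)-\iota(y)|^2/2\big),$$

with reproducing kernel Hilbert space $\mathcal H$ and feature map $\Phi(x)=k(x,\cdot)$. The map $\Phi$ has norm one and is 1-Lipschitz. Its derivatives up to order three are bounded in operator norm by an absolute constant.

With $m_\mu=\int\Phi\,d\mu$, we have $\mathrm{MMD}(\mu,\pi)=\|m_\mu-m_\pi\|_{\mathcal H}\le W_2(\mu,\pi)$. With $\Sigma_\pi=\int\Phi\otimes\Phi\,d\pi$,

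$$\mathrm{DrMMD}(\mu\|\pi)=(1+\lambda)\big\|(\Sigma_\pi+\lambda)^{-1/2}(m_\mu-m_\pi)\big\|_{\mathcal H}^2 .$$

### 2.3 Algorithms and signatures

Algorithms are randomized and may receive polynomial advice. They read real samples to polynomially many binary digits. Particle coordinates are dyadic numbers with integer part written in unary, so costs may grow polynomially with their magnitude.

**Assumption 1.** There is a one-way function secure against polynomial-size circuits.

We use this assumption through the following theorem (Rompel, 1990; Goldreich, 2004, Section 6.4). Under Assumption 1 there is a stateless signature scheme for $n$-bit messages, with polynomial-time key generation, signing and deterministic verification, such that:

- every honestly produced signature is accepted;
- a polynomial-time algorithm given the public key and a signing oracle produces an accepted signature on a message it has not queried with probability $n^{-\omega(1)}$.

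## 3. Targets and Losses

### 3.1 Well-conditioned targets

Fix $\kappa\in(0,1]$ and $\alpha>0$, and set

$$\varepsilon_d=d^{-2(1-\kappa)-\alpha}.$$

Let $\mathcal T_d$ be the class of smooth positive densities $\pi=e^{-V}$ such that, for all smooth $g$,

$$\nabla^2V\preceq d\,\mathrm I,\qquad \mathrm{Ent}_\pi(g^2)\le d^{\kappa-1}\!\int|\nabla g|^2d\pi,\qquad \chi^2(\gamma\|\pi)\le d^\kappa,\qquad \mathrm M_2(\pi)\le2. \tag{2}$$

For $\gamma$ on $\mathbb R^d$, the first two constants are $d$ and $2/d$. The log-Sobolev inequality implies a Poincaré inequality with constant $d^{\kappa-1}/2$, as well as Talagrand's inequality. On $\mathbb R^d$, these targets therefore satisfy the smoothness condition and the functional inequalities used by Chen et al. (2025), and the $\chi^2$ flow converges to them exponentially fast (Chewi et al., 2020).

Two regimes are of interest. For $\kappa=1$, the log-Sobolev constant is at most one and $\varepsilon_d=d^{-\alpha}$ decays arbitrarily slowly among powers of $d$. For small $\kappa$ and $\alpha=2\kappa$, the constants are nearly Gaussian and $\varepsilon_d=d^{-2}$.

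### 3.2 Tractable and smooth losses

A *loss* is a family of functionals $D(\cdot\|\pi)\ge0$, indexed by $d$ and $\pi\in\mathcal T_d$. It need not vanish at $\pi$, and its parameters may be tuned to $d$ and $\varepsilon_d$.

**Definition 1 (Tractability).** A family of real numbers $\Theta(\pi,w)$, indexed by $\pi\in\mathcal T_d$ and binary strings $w$, is *estimable* if some algorithm, given $w$, an integer $J$ and independent samples from $\pi$, approximates it within $1/J$ with probability at least $2/3$ in time $\mathrm{poly}(d,|w|,J)$. A loss is *tractable* if $(\pi,\mathbf x)\mapsto D(\mu_{\mathbf x}\|\pi)$ is estimable.

**Definition 2 (Smoothness).** A loss is *smooth* if there is a polynomially bounded $L=L_d\ge1$ with the following property. For each $\pi\in\mathcal T_d$, we have $D(\delta_0\|\pi)\le L$, and there are a vector field $v(x,\mu)$ and matrix fields $A(x,\mu)$, $B(x,y,\mu)$ of operator norm at most $L$ such that

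$$\big|D(\mu'\|\pi)-D(\mu\|\pi)-\mathbb E[v(Y,\mu)\cdot(Y'-Y)]\big|\le L\,\mathbb E|Y'-Y|^2, \tag{3}$$

$$\begin{aligned}\big|v(x',\mu')-v(x,\mu)-A(x,\mu)(x'-x)&-\mathbb E[B(x,Y,\mu)(Y'-Y)]\big|\\&\le L\big(|x'-x|^2+\mathbb E|Y'-Y|^2\big)\end{aligned} \tag{4}$$

for all $x,x'$ and all couplings $(Y,Y')$ of any two laws $\mu,\mu'$.

Thus $v$ is the Wasserstein gradient. Subdividing segments in (4) shows that $v$ is $L$-Lipschitz in $x$ and in $\mu$. The gradient flow $\dot X_t=-v(X_t,\mu_t)$, with $\mu_t=\mathrm{Law}(X_t)$, is therefore well posed. Condition (4) asks for one more derivative than the Lipschitz bounds normally used to justify particle approximations.

**Proposition 3.1.** *The squared MMD is smooth and tractable, with $|v|\le L$. The same holds for DrMMD with dyadic $\lambda\ge1/\mathrm{poly}(d)$ of polynomial length.*

The proof is in Section 9.1.

## 4. Traps of the Population Flow

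An *$r$-approximate flow* is a process with absolutely continuous paths and locally bounded second moments such that $|\dot X_t+v(X_t,\mu_t)|\le r$, where $\mu_t=\mathrm{Law}(X_t)$. The exact flow is an example. The error $r$ also allows for time discretization and for estimation of the velocity.

**Theorem 4.1 (Every smooth tractable loss has traps).** *Suppose Assumption 1 holds. Let $D$ be smooth and tractable, and let $a\ge1$. There is $b>0$ such that, for all large $d$, there are $\pi\in\mathcal T_d$ and a law $\mu^*$ with $D(\mu^*\|\pi)\le D(\delta_0\|\pi)$ and the following property. Every $d^{-b}$-approximate flow with $W_\infty(\mu_0,\mu^*)\le d^{-b}$ satisfies*

$$\mathrm{MMD}(\mu_t,\pi)\ge\varepsilon_d\quad\text{and}\quad \mathrm{TV}(\mu_t,\pi)\ge\tfrac12\qquad\text{for all }t\le d^a. \tag{5}$$

*If $|v|\le L$, then $W_\infty$ can be replaced by $W_2$.*

The proof is in Sections 9.2–9.4. The target is a smoothed union of segments through the origin, each pointing towards an encoded signed message. Sharing the origin gives the log-Sobolev inequality.

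Using randomly rounded values of the loss, one can find an approximate second-order stationary configuration of particles. Rounding makes this configuration essentially independent of the data. If it were close to the target, it would therefore contain a forged signature. A stability estimate then shows that the configuration traps the full mean-field flow, even though that flow can split particles and cannot itself be simulated efficiently.

**Corollary 4.1 (No exponential convergence with a small barrier).** *The ball in Theorem 4.1 contains a law $\mu_0$ with bounded density and $\mathrm{KL}(\mu_0\|\pi)\le R_d$, where:*

1. *on $\mathbb T^d$, one can take $R_d=10d^2$;*
2. *on $\mathbb R^d$, $R_d$ is polynomial in $d$, and its degree is independent of $a$ if the loss is confining, meaning $\mathrm M_2(\mu)\le L(1+D(\mu\|\pi))$.*

*On either space, there is no polynomial $P$ such that the flow satisfies*

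$$\mathrm{KL}(\mu_t\|\pi)\le e^{-t/P(d)}\,\mathrm{KL}(\mu_0\|\pi)+\tfrac14 \tag{6}$$

*for all large $d$, all $\pi\in\mathcal T_d$, all $\mu_0$ and all $t$.*

The proof is in Section 9.5.

**Remark 4.1.** (i) Inequality (6) has the form of Corollary 4.1 of Chen et al. (2025). No choice of kernel, spectral filter or divergence makes such a bound unconditional with polynomial constants, as long as the loss is smooth and tractable.

(ii) The MMD bound in (5) is not explained by a shortage of data. The empirical measure of $O(\varepsilon_d^{-2})$ samples is already within $\varepsilon_d$ of $\pi$ with constant probability.

(iii) On $\mathbb R^d$, a loss that is not confining can be slow simply because it starts far away. The torus statement, the confining case and Theorem 5.1 below each exclude this explanation.

## 5. Particle Descent

Practical methods change the loss over time, inject noise, and sometimes use velocities that are not gradients. To include these, consider $N$ particles updated by

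$$\mathbf x_{j+1}=\big[\Psi^\pi(\mathbf x_0,\dots,\mathbf x_j)+\mathbf e_j+\omega\,\boldsymbol\xi_j\big],\qquad 0\le j<T. \tag{7}$$

The terms are as follows.

- The bracket clips coordinates to a polynomially long interval and rounds them to polynomially many digits.
- The initial state $\mathbf x_0$ is a rounded sample from $\gamma^{\otimes N}$.
- The $\boldsymbol\xi_j$ are independent standard Gaussian vectors, and $\omega\le1$ is a power of two.
- The population update $\Psi^\pi$ is any map whose coordinates are estimable.
- The errors $\mathbf e_j$ have Euclidean norm at most $r$. They may depend on the past and on data independent of the noise and the initialization.

For example, $\Psi^\pi$ may be a DrMMD step with any efficiently computable schedule $\lambda_j\ge1/\mathrm{poly}(d)$, and $\mathbf e_j$ its plug-in error.

**Theorem 5.1 (Failure from a warm start).** *Suppose Assumption 1 holds, and let $N$, $T$ and $1/\omega$ be polynomially bounded. For every $a$ and all large $d$, there are $\pi\in\mathcal T_d$ and a set $\mathcal G$ with $\pi(\mathcal G)\ge3/4$ such that the probability that any particle of (7) ever enters $\mathcal G$ is at most*

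$$p=d^{-a}+\frac{r\sqrt T}{2\omega}.$$

*Outside this event, $\mathrm{MMD}(\mu_{\mathbf x_j},\pi)\ge2\varepsilon_d$ for all $j\le T$. The law of each particle is at MMD distance at least $2\varepsilon_d-p$ from $\pi$.*

The proof is in Section 9.6. An algorithm can still reach a small MMD by moving its particles onto the training data. It cannot do so on these targets while accurately following a noisy population update.

## 6. A Globally Convergent Divergence

We now keep the restriction on samples and drop the restriction on running time. For $\lambda,\tau\in(0,1]$, let $\pi_\tau=\pi*\mathcal N(0,\tau\mathrm I)$ and define

$$Q(f,x)=-\tau\log\mathbb E\exp\big(-f(x+\sqrt\tau G)/\tau\big),$$

$$S(\mu\|\pi)=\max_{f\in\mathcal H}\Big\{\int Q(f,x)\,d\mu(x)-\int f\,d\pi_\tau-\frac\lambda2\|f\|_{\mathcal H}^2\Big\}. \tag{8}$$

Like the variational formula for DrMMD, (8) makes the dual problem of the MMD more strongly concave. Here the added concavity comes from entropic transport.

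**Theorem 6.1.** *There is $L$, polynomial in $1/\lambda$ and $1/\tau$ and independent of $d$, such that the following hold for every target $\pi$.*

1. *(Smooth divergence.) $S(\mu\|\pi)\ge0$, with equality exactly when $\mu=\pi$. The bounds of Definition 2 hold with constant $L$, and $|v|\le L$.*
2. *(Sample complexity.) The plug-in value $\hat S$ and velocity $\hat v$, computed from $N$ samples of $\mu$ and $M$ samples of $\pi$, satisfy*
$$\mathbb E|\hat S-S|+\mathbb E\sup_x|\hat v(x)-v(x,\mu)|\le L\big(N^{-1/2}+M^{-1/2}\big).$$
3. *(Convergence.) If $\mathrm M_2(\mu_0)$, $\mathrm M_2(\pi)$ and $\mathcal E(\mu_0)$ are at most $R$, then for $T\ge1$ the gradient flow satisfies*
$$\frac1T\int_0^T\mathrm{MMD}^2(\mu_t,\pi)\,dt\le\beta:=12\Big(\frac RT+\lambda R+\tau(d+R)\Big). \tag{9}$$
*For the plug-in flow with $N$ particles drawn independently from $\mu_0$ and $M$ target samples, the expected left side is at most $2\beta+6dL/N+2/M$.*
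4. *(Computation.) If P = NP and $\lambda,\tau\ge1/\mathrm{poly}(d)$ are powers of two, then $S$ is tractable.*

The proof is in Section 9.7. Part 3 needs no functional inequality, no injected noise and no assumption on the trajectory. It gives accuracy $\varepsilon$ at a typical time when $\lambda$, $\tau$ and $1/T$ are of order $\varepsilon^2/(d+R)$.

**Remark 6.1 (A hardness assumption is necessary).** On $\mathbb T^d$, every $W_\infty$ ball of inverse-polynomial radius contains a law with $\mathcal E\le d^2$ when $d$ is large. Take $R=d^2$ and choose inverse-polynomial $\lambda$, $\tau$, $1/T$ with $\beta<\varepsilon_d^2$. Then $S$ violates the conclusion of Theorem 4.1. By part 4, proving that theorem without Assumption 1 would prove P ≠ NP.

## 7. Related Work

### 7.1 Gradient flows

Unconditional convergence is known for particular kernels and targets. Chizat et al. (2026) prove global convergence for the Coulomb kernel on the torus and local convergence for smoother Riesz kernels. Lin and Rigollet (2026) prove global convergence to the uniform measure for kernels that are diagonal in a Laplace eigenbasis with positive coefficients. Known obstructions concern particular flows, such as energy-kernel flows (Rosenzweig et al., 2026), or multimodal targets (McBride et al., 2026). Theorem 4.1 applies to all smooth tractable losses at once, on targets with good functional inequalities.

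Theorem 6.1 builds on known ideas. Transport costs with MMD penalties appear in Manupriya et al. (2024). Differentiating the entropy along the flow of another functional is the flow interchange of Matthes et al. (2009), and is also the method of Lin and Rigollet (2026). The use of the joint entropy of the particles follows Banerjee et al. (2025).

### 7.2 Computational lower bounds

The idea of placing signatures in a data set is due to Dwork et al. (2009). Ullman and Vadhan (2011) combined it with locally checkable encodings to show that private synthetic data matching two-way marginals is hard to generate. This is the closest antecedent of our reduction. Randomized rounding of estimates comes from Impagliazzo et al. (2022). Given our targets, Theorem 5.1 is a short consequence of these ideas. What we add is a hard family satisfying (2), a witness in the Gaussian RKHS, the passage to traps of an exact mean-field flow, and the converse in Theorem 6.1.

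Risteski and Vuong (2026) use signatures to show that efficient learners must memorize or hallucinate on Ising models just beyond the spectral threshold for efficient sampling. Song (2024) proves cryptographic hardness of score estimation, and Montanari and Vu (2025) give computational obstructions for denoising diffusions. Kurkin et al. (2026) prove hardness of matching moments that are supplied as numbers. These results do not address the population landscape of an arbitrary loss.

## 8. Discussion

A Poincaré or log-Sobolev inequality explains fast convergence when the score of the target is available. Our results show that it cannot play the same role for a smooth loss that must be estimated efficiently from samples. Polynomial guarantees for such losses need further structure.

Three questions remain open.

1. Our construction does not give log-concave targets. Is there a smooth tractable divergence whose flow converges in MMD, in polynomial time, for all strongly log-concave targets?
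2. Theorem 4.1 chooses the initial law, while Theorem 5.1 fixes it and adds noise. Neither covers an exact noiseless flow from one prescribed initial law.
3. Can the gap between Assumption 1 and P ≠ NP be closed?

## 9. Proofs

### 9.1 Proof of Proposition 3.1

Both losses equal $\langle u,C_\pi u\rangle$ with $u=m_\mu-m_\pi$. For DrMMD, $C_\pi=(1+\lambda)(\Sigma_\pi+\lambda)^{-1}$ has norm at most $1+1/\lambda$. For the squared MMD, $C_\pi$ is the identity. Put

$$v=2\,\mathrm D\Phi(x)^*C_\pi u,\qquad A=\nabla_xv,\qquad B=2\,\mathrm D\Phi(x)^*C_\pi\,\mathrm D\Phi(y).$$

We have $\|u\|\le2$, $\|m_{\mu'}-m_\mu\|\le\mathbb E|Y'-Y|$, and

$$m_{\mu'}-m_\mu=\mathbb E[\mathrm D\Phi(Y)(Y'-Y)]+O(\mathbb E|Y'-Y|^2).$$

Taylor's formula gives (3), (4) and $|v|\le L$ with $L=O(1+1/\lambda)$.

With $M$ samples, the empirical versions of $m_\pi$ and $\Sigma_\pi$ have expected errors at most $M^{-1/2}$. By the resolvent identity, the plug-in loss has expected error $O((1+1/\lambda)^2M^{-1/2})$. It is computed from Gram matrices in polynomial time (Chen et al., 2025, Proposition 6.1). ∎

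### 9.2 The hard targets

Fix the signature scheme of Section 2.3. Choose an integer $c$ such that, for large $n$, the number $\ell=n^c$ bounds both the size of a verification circuit and the number of random bits used to draw and sign a message. Take $n$ maximal subject to $\ell\le d^{\min(\kappa,\alpha)/10}$. Then $d$ and $n$ are polynomially related.

Fix a key pair. Write verification as a circuit with exactly $\ell$ wires. Wire 1 is the constant one, and the next wires hold the message and signature. Each remaining wire is the NAND of two earlier wires, and wire $\ell$ is the output.

Let $Z\in\{0,1\}^\ell\subset\mathbb R^d$ list the wire values for a uniform message and its signature. Every possible value of $Z$ has probability at least $2^{-\ell}$. Let $s$ be the largest power of two with $8\ell^2s^2\le d^{\kappa-1}$, and let $\sigma=d^{-1/2}$. With $U$ uniform on $[0,1]$ and all variables independent, define

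$$\pi=\mathrm{Law}(X),\qquad X=sUZ+\sigma G. \tag{10}$$

These choices give

$$|sUZ|\le s\sqrt\ell\le1,\qquad \ell\sigma^2/s^2\le32\,\ell^3d^{-\kappa}\to0. \tag{11}$$

**Lemma 9.1.** *For all large $d$ and every key pair, $\pi\in\mathcal T_d$. There is a set $\mathcal G$, depending only on the public key, such that:*

- *(a) from the public key and any dyadic point of $\mathcal G$, one can compute a message and an accepted signature in polynomial time;*
- *(b) $\pi(\mathcal G)\ge3/4$, and $\mathrm{MMD}(\mu,\pi)\ge2\varepsilon_d-\mu(\mathcal G)$ for every $\mu$;*
- *(c) if $\mu^*(\mathcal G)=0$ and $W_2(\mu,\mu^*)\le\varepsilon_d$, then $\mathrm{MMD}(\mu,\pi)\ge\varepsilon_d$ and $\mathrm{TV}(\mu,\pi)\ge1/2$.*

*Proof.* **Step 1: moment, Hessian and warm start.** By (11), $\mathrm M_2(\pi)\le2$. On both spaces, $\pi(x)e^{d|x|^2/2}$ is the Laplace transform of a positive measure and is therefore log-convex. Hence $\nabla^2V\preceq d\,\mathrm I$.

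Let $u_0=\sigma/(s\sqrt\ell)\le1$. Conditionally on $U\le u_0$, the law of $X$ on $\mathbb R^d$ is a mixture of laws $\mathcal N(z,\sigma^2\mathrm I)$ with $|z|\le\sigma$. Each of these satisfies $\int\gamma^2/\mathcal N(z,\sigma^2\mathrm I)=e^{|z|^2/\sigma^2}\le e$. By convexity, $\int\gamma^2/\pi\le e/u_0\le d^\kappa$. Projection to the torus does not increase $\chi^2$.

**Step 2: the log-Sobolev inequality.** Let $\pi_0$ be the law of $sUZ$ on $\mathbb R^d$. For smooth $g$, put $g_0=g-g(0)$ and

$$e(z)=\int_0^1|\partial_tg(stz)|^2dt,\qquad \bar e=\mathbb E\,e(Z)\le s^2\ell\int|\nabla g|^2d\pi_0 .$$

By Cauchy–Schwarz, $g_0(stz)^2\le e(z)$ for $t\in[0,1]$. Thus $\int g_0^2\,d\pi_0\le\bar e$, and $g_0^2\le2^\ell\bar e$ on the support of $\pi_0$. It follows that

$$\mathrm{Ent}_{\pi_0}(g_0^2)\le\int\big(g_0^2\log(g_0^2/\bar e)-g_0^2+\bar e\big)\,d\pi_0\le(\ell+1)\bar e .$$

Rothaus's lemma states that $\mathrm{Ent}((f+t)^2)\le\mathrm{Ent}(f^2)+2\int f^2$ for every constant $t$ (Bakry et al., 2014, Lemma 5.1.4). Hence

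$$\mathrm{Ent}_{\pi_0}(g^2)\le(\ell+3)\bar e\le\tfrac12d^{\kappa-1}\int|\nabla g|^2d\pi_0 .$$

Log-Sobolev constants are subadditive under convolution (Chafaï, 2004), and that of $\gamma$ is $2/d$. This proves the inequality in (2) when $d^\kappa\ge4$. Restricting to periodic $g$ proves it on the torus.

**Step 3: the witness.** Let $q_j$ range over the following quadratic forms on $\mathbb R^\ell$:

- $y_i^2-y_1y_i$, for $2\le i\le\ell$;
- $y_1y_h-y_1^2+y_iy_{i'}$, whenever wire $h$ is the NAND of wires $i$ and $i'$;
- $y_1y_\ell-y_1^2$.

There are at most $2\ell$ forms, and all vanish on multiples of $Z$. Put $y(x)=(x_i)_{i\le\ell}$ on $\mathbb R^d$ and $y(x)=(\sin x_i)_{i\le\ell}$ on $\mathbb T^d$. Define

$$\varphi(x)=\Big(y_1^4-100\sum_jq_j(y)^2\Big)e^{-|\iota(x)|^2/2},\qquad \theta=\tfrac14(s/20)^4e^{-9/2},\qquad \mathcal G=\{\varphi>\theta\}.$$

As $\nu$ ranges over multi-indices, the functions $u^\nu e^{-|u|^2/2}/\sqrt{\nu!}$ are orthonormal in the Euclidean Gaussian RKHS (Steinwart and Christmann, 2008, Section 4.4). Composition with $\iota$ does not increase the RKHS norm. The absolute coefficients of our quartic sum to at most $1+1800\ell$, so $\|\varphi\|_{\mathcal H}\le9000\ell$. For an absolute constant $c'>0$ and large $d$,

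$$\theta/\|\varphi\|_{\mathcal H}\ge c'd^{2\kappa-2}\ell^{-5}\ge2\varepsilon_d. \tag{12}$$

**Step 4: decoding.** If $x\in\mathcal G$, then $y_1^4>\theta$, and $u=y/y_1$ satisfies $|q_j(u)|<1/10$ for all $j$. The first family of forms places each $u_i$ within $1/5$ of a bit $z_i$. For each gate,

$$|z_h-1+z_iz_{i'}|\le\tfrac1{10}+\tfrac15+\tfrac25+\tfrac1{25}<1,$$

so this integer is zero. The last form gives $z_\ell=1$. Thus $z$ describes an accepting computation. Since $|y_1|$ is at least inverse polynomial, $z$ can be recovered in polynomial time by rounding an approximation of $u$. This proves (a).

**Step 5: the witness under $\pi$.** By (11) and Chebyshev's inequality, the event

$$E=\{U\ge1/5,\ |\sigma G_1|\le s/10,\ |\sigma G|\le2\}$$

has probability $4/5-o(1)$. On $E$ we have $y_1(X)\ge s/20$ and $|\iota(X)|\le3$. Therefore

$$\varphi(X)\ge4\theta\mathbf 1_E-100\sum_jq_j(y(X))^2 .$$

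On both spaces, $y(X)=tZ+\zeta$ with $|t|\le s$ and $|\zeta_i|\le\sigma|G_i|$. Adding $\zeta$ changes a quadratic monomial by at most $2s\sigma+\sqrt3\sigma^2\le4s\sigma$ in $L^2$. Hence $\mathbb E\,q_j(y(X))^2\le144s^2\sigma^2$. By (11), the subtracted sum has expectation $o(\theta)$. For large $d$, we obtain

$$\int\varphi\,d\pi\ge2\theta,\qquad \pi(\varphi>2\theta)\ge3/4 .$$

Every $\mu$ satisfies $\int\varphi\,d\mu\le\theta+\|\varphi\|_{\mathcal H}\,\mu(\mathcal G)$. With (12), this proves (b).

The MMD bound in (c) follows from (b) and $\mathrm{MMD}\le W_2$. The function $\varphi$ is $\|\varphi\|_{\mathcal H}$-Lipschitz, so the sets $\{\varphi\le\theta\}$ and $\{\varphi>2\theta\}$ are at distance at least $2\varepsilon_d$. Markov's inequality gives $\mu(\varphi>2\theta)\le1/4$, and hence $\mathrm{TV}(\mu,\pi)\ge1/2$. ∎

### 9.3 Rounded statistics do not reach $\mathcal G$

Let $\Theta$ be estimable, and let $J$ be a polynomially bounded power of two. On a query $w$, the *rounded oracle* draws a fresh shift $\Xi$ uniformly from $J^{-2}\{0,\dots,J-1\}$ and returns

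$$\Xi+J^{-1}\big\lfloor J(\Theta(\pi,w)-\Xi)\big\rfloor .$$

Its error is at most $1/J$.

**Lemma 9.2.** *Suppose Assumption 1 holds. Draw the keys at random and define $\pi$ by (10). Let a polynomial-time algorithm make at most $K$ queries to the rounded oracle and output a list of dyadic points. The probability that the list meets $\mathcal G$ is at most $2K/J+d^{-\omega(1)}$.*

*Proof.* We construct a forger. By requesting signatures of uniform messages, it generates samples from (10). The polynomially many digits needed can be simulated with total variation error at most $2^{-d}$.

The forger runs the algorithm. For each query it uses fresh samples and a median of repeated estimates to approximate $\Theta$ within $J^{-2}$, with failure probability at most $1/J$. It rounds this estimate as the oracle would. At the end it decodes every output point and returns an accepted pair whose message it did not query, if there is one. Let $M$ be the polynomial number of messages it requests.

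Couple this run to the true oracle run by using the same coins and shifts. For an accurate estimate, the two answers differ only if a point of $\Xi+\mathbb Z/J$ lies in a half-open interval of length at most $J^{-2}$ that is independent of $\Xi$. Such an interval contains at most one multiple of $J^{-2}$, so this has probability at most $1/J$. The runs therefore agree except with probability $2K/J$.

Given the keys, the true oracle run is independent of the requested messages. If its output meets $\mathcal G$, the message decoded from the first such point was requested with probability at most $M2^{-n}$. By Lemma 9.1(a), the forger succeeds with probability at least

$$\mathbb P(\text{the list meets }\mathcal G)-2K/J-M2^{-n}-2^{-d}.$$

Unforgeability bounds this by $n^{-\omega(1)}=d^{-\omega(1)}$. ∎

### 9.4 Proof of Theorem 4.1

Equip $(\mathbb R^d)^N$ with the inner product $\langle\mathbf u,\mathbf u'\rangle=N^{-1}\sum_iu_i\cdot u_i'$, and put $F(\mathbf x)=D(\mu_{\mathbf x}\|\pi)$. Write $A_i=A(x_i,\mu_{\mathbf x})$ and $B_{ij}=B(x_i,x_j,\mu_{\mathbf x})$. By (3) and (4), the gradient and Hessian of $F$ are

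$$g_i=v(x_i,\mu_{\mathbf x}),\qquad (H\mathbf u)_i=A_iu_i+\frac1N\sum_jB_{ij}u_j .$$

Indeed, (4) gives $\|\mathbf g(\mathbf x+\mathbf u)-\mathbf g(\mathbf x)-H\mathbf u\|\le2L\sqrt N\|\mathbf u\|^2$. In particular, $H$ is symmetric and $\|H\|\le2L$. With $\Lambda=LN$,

$$\big|F(\mathbf x+\mathbf u)-F(\mathbf x)-\langle\mathbf g,\mathbf u\rangle-\tfrac12\langle\mathbf u,H\mathbf u\rangle\big|\le\Lambda\|\mathbf u\|^3. \tag{13}$$

The first lemma is the standard search for a second-order stationary point (cf. Nesterov and Polyak, 2006), using only inexact values.

**Lemma 9.3.** *Let $N$ and $1/\eta\ge1$ be polynomially bounded powers of two. There are polynomially bounded $K$ and $J_0$ with the following property. For every polynomially bounded $J\ge J_0$, a polynomial-time algorithm using at most $K$ values of $F$, each with error at most $1/J$, returns $\mathbf x$ such that*

$$F(\mathbf x)\le F(0),\qquad \|\mathbf g\|\le\eta,\qquad H\succeq-\eta. \tag{14}$$

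*Moreover, $\|\mathbf x\|$ is polynomially bounded.*

*Proof.* Start at zero. First and second differences with mesh $h$ approximate the partial derivatives of $F$ within $O(\Lambda h+1/(Jh^2))$, by (3) and (13). Choose $h$, and then $1/J_0$, inverse polynomially small. With $O(N^2d^2)$ queries, we obtain $\hat{\mathbf g}$ and a symmetric $\hat H$, each with error at most $\eta/8$ in norm.

Stop if $\|\hat{\mathbf g}\|\le\eta/2$ and $\hat H\succeq-\eta/2$. Otherwise, approximate the direction of $-\hat{\mathbf g}$ or a bottom eigenvector of $\hat H$. This gives a dyadic $\mathbf u$ with $\|\mathbf u\|\le1$ and either $\langle\mathbf g,\mathbf u\rangle\le-\eta/4$ or $\langle\mathbf u,H\mathbf u\rangle\le-\eta/4$.

Let $t$ be a power of two in $[\eta/(32\Lambda),\eta/(16\Lambda)]$. Using (3) in the first case and (13) in the second,

$$\min_\pm F(\mathbf x\pm t\mathbf u)\le F(\mathbf x)-t^2\eta/16 .$$

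Move to the point with the smaller reported value. If $1/J_0\le t^2\eta/64$, then $F$ decreases by at least $t^2\eta/32$. Since $F\ge0$ and $F(0)\le L$, there are at most $32L/(t^2\eta)$ moves, each of length at most one. ∎

The second lemma turns (14) into stability of the mean-field flow. A direct Lipschitz estimate would lose a factor $e^{LT}$. We avoid this loss by taking $N$ large.

**Lemma 9.4.** *Let $T\ge1$, $N\ge2LT$ and $0<\rho\le(10LT)^{-2}$. Set $\eta=\rho^2/N$ and $r=(\rho^2/(3LT))^2$. If $\mathbf x$ satisfies (14), then every $r$-approximate flow with $W_\infty(\mu_0,\mu_{\mathbf x})\le r$ satisfies $W_2(\mu_t,\mu_{\mathbf x})\le\rho$ on $[0,T]$. If $|v|\le L$, it suffices that $W_2(\mu_0,\mu_{\mathbf x})\le r$.*

*Proof.* **Step 1: stability under splitting of particles.** Test $H\succeq-\eta$ on a displacement $z$ of particle $i$ alone. This gives

$$z\cdot A_iz\ge-(\eta+L/N)|z|^2\ge-|z|^2/T. \tag{15}$$

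Let $I$ be uniform on $\{1,\dots,N\}$. For a square-integrable random vector $W$, define

$$\mathcal LW=A_IW+\frac1N\sum_jB_{Ij}w_j,\qquad w_j=\mathbb E[W\mid I=j].$$

Put $W^\perp=W-w_I$. The cross terms vanish after conditioning on $I$, so

$$\mathbb E[W\cdot\mathcal LW]=\langle\mathbf w,H\mathbf w\rangle+\mathbb E[W^\perp\cdot A_IW^\perp]\ge-\mathbb E|W|^2/T. \tag{16}$$

**Step 2: outliers.** Couple $I$ to the flow so that $\Delta_t=X_t-x_I$ has initial $L^\infty$ norm, or $L^2$ norm in the second case, at most $r$. On the torus, translate each path by a period to achieve this.

Let $\Omega=\{|\Delta_0|\le\sqrt r\}$. In the first case $\Omega^c$ is null. In the second, $\mathbb P(\Omega^c)\le r$ and speeds are at most $2L$. In both cases, for $t\le T$,

$$\|\Delta_t\mathbf 1_{\Omega^c}\|_{L^2}\le r+2LT\sqrt r\le\rho^2. \tag{17}$$

**Step 3: bootstrap.** Let $E_2(t)$ and $E_\infty(t)$ be the $L^2$ and $L^\infty$ norms of $\Delta_t\mathbf 1_\Omega$. Both are at most $\rho^2$ initially, and both are continuous because $v$ is Lipschitz.

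Consider an interval $[0,t_0]\subset[0,T]$ on which $E_\infty\le\rho$. There $\mathbb E|\Delta_t|^2\le2\rho^2$. By (4), on $\Omega$,

$$\big|\dot\Delta_t+\mathcal L(\Delta_t\mathbf 1_\Omega)\big|\le\sqrt N\eta+r+L\rho^2+3L\rho^2\le6L\rho^2 .$$

The four terms bound $|g_I|$, the velocity error, the contribution of the outliers through $B$, and the Taylor remainder.

By (16), $\dot E_2\le E_2/T+6L\rho^2$. Grönwall's inequality gives $E_2\le20LT\rho^2$. By (15), each path in $\Omega$ then satisfies

$$\tfrac{d}{dt}|\Delta_t|\le|\Delta_t|/T+LE_2+6L\rho^2\le|\Delta_t|/T+26L^2T\rho^2 .$$

Hence $E_\infty\le27e\,L^2T^2\rho^2\le\tfrac34\rho$ on $[0,t_0]$. By continuity, this bound holds on all of $[0,T]$. With (17), we obtain $W_2(\mu_t,\mu_{\mathbf x})\le\tfrac34\rho+\rho^2\le\rho$. ∎

We can now prove the theorem. Let $T=d^a$. Let $N$ be the least power of two with $N\ge2LT$, and let $\rho$ be the largest power of two not exceeding $\min\{\varepsilon_d,(10LT)^{-2}\}$. Take $\eta$ and $r$ as in Lemma 9.4, and choose $b$ with $d^{-b}\le r$.

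Draw the keys at random, and run the algorithm of Lemma 9.3 with the rounded oracle for $F$, using $J\ge\max\{J_0,dK\}$. Its output always satisfies (14). By Lemma 9.2, it avoids $\mathcal G$ with probability $1-o(1)$.

Fix keys and an output $\mathbf x$ for which this happens, and put $\mu^*=\mu_{\mathbf x}$. Lemma 9.4 gives $W_2(\mu_t,\mu^*)\le\varepsilon_d$ for $t\le T$. Lemma 9.1(c) then gives (5). ∎

### 9.5 Proof of Corollary 4.1

Let $\mu_0$ be $\mu^*$ convolved with the uniform law on a centered cube of side $d^{-b-1/2}$. Then $W_\infty(\mu_0,\mu^*)\le d^{-b}$ and $\mathcal E(\mu_0)\le(b+\frac12)d\log d$.

By (10) and (11), $-\log\pi(x)\le d(|x|+1)^2/2\le d(|x|^2+1)$ for large $d$. Hence

$$\mathrm{KL}(\mu_0\|\pi)\le(b+\tfrac12)d\log d+d\big(\mathrm M_2(\mu_0)+1\big).$$

On the torus this is at most $10d^2$ for large $d$. On $\mathbb R^d$ it is polynomial by Lemma 9.3. For a confining loss, $\mathrm M_2(\mu^*)\le L(1+L)$, so the degree does not depend on $a$.

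Given $P$, choose $a$ with $d^a\ge dP(d)$ for large $d$. At $t=d^a$, the right side of (6) is at most $e^{-d}R_d+1/4<1/2$. The left side is at least $1/2$ by (5) and Pinsker's inequality. ∎

### 9.6 Proof of Theorem 5.1

Consider two chains of the form (7) whose means differ by at most $r'$ at every history. Condition on any external data and shifts, and apply the chain rule to the Gaussian variables before rounding. The KL divergence between the path laws is at most $Tr'^2/(2\omega^2)$. Their total variation distance is therefore at most $r'\sqrt T/(2\omega)$.

Now set $\mathbf e_j=0$ and replace each coordinate of $\Psi^\pi$ by the answer of the rounded oracle. Up to negligible error in sampling Gaussians, this is a polynomial-time algorithm with $NdT$ queries. Let it output every particle position that it visits.

By Lemma 9.2 and the comparison above, the chain with exact $\Psi^\pi$ and $\mathbf e_j=0$ enters $\mathcal G$ with probability at most

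$$\frac{2NdT}J+\frac{\sqrt{NdT}}{2\omega J}+d^{-\omega(1)},$$

averaged over the keys. A large polynomial $J$ makes this at most $d^{-a}$. Fix keys for which that bound holds. Restoring the errors $\mathbf e_j$ adds at most $r\sqrt T/(2\omega)$. The remaining claims follow from Lemma 9.1(b). ∎

### 9.7 Proof of Theorem 6.1

Write $\mathcal J_\mu(f)$ for the objective in (8), and define a probability kernel on $\mathbb R^d$ by

$$p_f(dy\mid x)\propto\exp\big(-(f(y)+|y-x|^2/2)/\tau\big)\,dy .$$

The function $Q$ is concave in $f$, with $\nabla_fQ(f,x)=\int\Phi(y)\,p_f(dy\mid x)$ of norm at most one. Hence $\mathcal J_\mu$ is $\lambda$-strongly concave. Its maximizer $f_\mu$ satisfies

$$\lambda f_\mu=m_\nu-m_{\pi_\tau},\qquad \nu=\int p_{f_\mu}(\cdot\mid x)\,d\mu(x). \tag{18}$$

In particular, $\|f_\mu\|\le2/\lambda$. We also have

$$\frac1{2\lambda}\mathrm{MMD}^2(\nu,\pi_\tau)=\frac\lambda2\|f_\mu\|^2\le S(\mu\|\pi)\le\frac12W_2^2(\mu,\pi). \tag{19}$$

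The lower bound follows from strong concavity and $\mathcal J_\mu(0)=0$. For the upper bound, the Gibbs variational principle gives $Q(f,x)\le\mathbb Ef(z+\sqrt\tau G)+|x-z|^2/2$ for every $z$. Integrate this against an optimal coupling.

**Part 1.** By (19), $S\ge0$, with equality exactly when $f_\mu=0$. By the optimality condition, this means $m_{\mu_\tau}=m_{\pi_\tau}$. It is equivalent to $\mu=\pi$, because $k$ is characteristic and Gaussian convolution is injective. Also $S\le2/\lambda$, since $|Q(f,x)|\le\|f\|$.

In the rest of the proof, $O(\cdot)$ hides polynomials in $1/\lambda$ and $1/\tau$ only. The derivatives of $Q/\tau$ in $(f,x)$ of orders one to three are sums of products of tilted moments of derivatives of $\langle f,\Phi(x+\sqrt\tau G)\rangle/\tau$. They are therefore $O(1)$ in operator norm on $\{\|f\|\le2/\lambda\}$.

Put $v(x,\mu)=\nabla_xQ(f_\mu,x)$, which is $O(1)$. For a coupling $(Y,Y')$ of $\mu$ and $\mu'$, write $h^2=\mathbb E|Y'-Y|^2$, $f=f_\mu$ and $f'=f_{\mu'}$. Since $\nabla\mathcal J_{\mu'}(f)=O(h)$, strong concavity gives $f'-f=O(h)$. Inequality (3) now follows by Taylor expansion from

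$$\mathbb E[Q(f,Y')-Q(f,Y)]\le S(\mu'\|\pi)-S(\mu\|\pi)\le\mathbb E[Q(f',Y')-Q(f',Y)] .$$

Let $\Gamma(y)=\partial_x\nabla_fQ(f,y)$ and $C=-\mathbb E\nabla_f^2Q(f,Y)\succeq0$. Subtracting the two optimality conditions gives

$$(\lambda+C)(f'-f)=\mathbb E[\Gamma(Y)(Y'-Y)]+O(h^2).$$

Expanding $\nabla_xQ(f',x')$ around $(f,x)$ then proves (4), with

$$A=\nabla_x^2Q(f,x),\qquad B=\Gamma(x)^*(\lambda+C)^{-1}\Gamma(y).$$

**Part 2.** Let $\hat{\mathcal J}$ be the empirical objective, $\hat f$ its maximizer, and $\zeta=\nabla\hat{\mathcal J}(f_\mu)$. The vector $\zeta$ is a difference of two independent centered sample means, so $\mathbb E\|\zeta\|^2\le1/N+1/M$. Strong concavity gives

$$\|\hat f-f_\mu\|\le\|\zeta\|/\lambda,\qquad 0\le\hat S-\hat{\mathcal J}(f_\mu)\le\|\zeta\|^2/(2\lambda).$$

The variable $\hat{\mathcal J}(f_\mu)-S$ is centered, with variance at most $4\lambda^{-2}(1/N+1/M)$. Finally, $\sup_x|\hat v-v|=O(\|\hat f-f_\mu\|)$. These bounds prove the claim.

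**Part 3.** Let $Y$ have law $p_f(\cdot\mid x)$. Differentiating $Q$ in $x$ gives

$$\nabla_xQ=x-\mathbb EY,\qquad \nabla_x^2Q=\mathrm I-\mathrm{Cov}(Y)/\tau .$$

Consequently,

$$\mathbb E|Y-x|^2=|\nabla_xQ|^2+\tau d-\tau\Delta_xQ. \tag{20}$$

Along the flow, (3) and the change of variables formula give

$$\frac d{dt}S(\mu_t\|\pi)=-\int|v|^2d\mu_t,\qquad \frac d{dt}\mathcal E(\mu_t)=\int\Delta_xQ(f_{\mu_t},x)\,d\mu_t .$$

Let $\nu_t$ be the law in (18), and write $S_0=S(\mu_0\|\pi)$. Integrating (20) in space and time,

$$\int_0^TW_2^2(\mu_t,\nu_t)\,dt\le S_0+\tau dT+\tau\big(\mathcal E(\mu_0)-\mathcal E(\mu_T)\big). \tag{21}$$

By (19), $S_0\le2R$. Energy dissipation gives $\mathrm M_2(\mu_T)\le2R+2TS_0$. Hence (1) yields $-\mathcal E(\mu_T)\le R+2TR+d$. The time average in (21) is therefore at most $4R/T+2\tau(d+R)$.

By (19) and the monotonicity of $S$, we have $\mathrm{MMD}^2(\nu_t,\pi_\tau)\le4\lambda R$. Also $\mathrm{MMD}^2(\pi_\tau,\pi)\le\tau d$. The triangle inequality through $\nu_t$ and $\pi_\tau$ proves (9).

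For particles, condition on the empirical target $\hat\pi$. Replace $\mathcal E(\mu_t)$ by $N^{-1}$ times the corresponding functional of the joint law of the particles. Its initial value is $\mathcal E(\mu_0)$, and its derivative is

$$\mathbb E\Big[\frac1N\sum_i\operatorname{tr}A_i+\frac1{N^2}\sum_i\operatorname{tr}B_{ii}\Big].$$

The second term has absolute value at most $dL/N$. Apply (1) in dimension $Nd$, and note that $\mathbb ES_0\le2R$. The same computation bounds the expected time average of the squared MMD to $\hat\pi$ by $\beta+3dL/N$. Since $\mathbb E\,\mathrm{MMD}^2(\hat\pi,\pi)\le1/M$, the claim follows.

**Part 4.** Let $\mu=\mu_{\mathbf x}$ and $f_1=0$. Draw $Y_j$ from $\int p_{f_j}(\cdot\mid x)\,d\mu(x)$ and $Z_j$ from $\pi_\tau$, and set

$$f_{j+1}=\frac1{\lambda j}\sum_{i\le j}\big(\Phi(Y_i)-\Phi(Z_i)\big).$$

This is stochastic gradient ascent on $\mathcal J_\mu$, with steps $1/(\lambda j)$ and stochastic gradients of norm at most 4. Hence $\mathbb E\|f_j-f_\mu\|^2\le64/(\lambda^2j)$ (Rakhlin et al., 2012, Lemma 1). The objective is 4-Lipschitz on $\{\|f\|\le2/\lambda\}$, so polynomially many steps give any inverse-polynomial accuracy. The terms $\int f_j\,d\pi_\tau$ and $\|f_j\|^2$ are obtained from samples and Gram matrices.

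It remains to sample from $p_{f_j}(\cdot\mid x)$ and to approximate $Q(f_j,x)$. Both involve the weight $\exp(-f_j(x+\sqrt\tau z)/\tau-|z|^2/2)$. Since $|f_j|\le2/\lambda$, truncation to a cube of polynomial side changes its integral by an exponentially small relative amount. On that cube, the log-weight has a polynomial Lipschitz constant. An exponentially fine grid therefore reduces both tasks, with exponentially small error, to sampling from and approximately summing polynomial-time computable integer weights.

These two tasks take randomized polynomial time with an NP oracle (Stockmeyer, 1985; Jerrum et al., 1986). If P = NP, the oracle can be removed. ∎
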